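# Nearly Optimal Sparsity of Fisher Consistent Multicategory Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded constraints make the multicategory Support Vector Machine (SVM) Fisher consistent, but the resulting classifier uses every training point. We ask how many points are needed. Suppose that the best constrained $k$-class machine of norm $R$ is within $a$ of the Bayes risk, and that we want to match its misclassification rate up to $\varepsilon$. Let $R$ and $a/\varepsilon$ exceed absolute constants, and let the sample size be polynomial. We show that, in the worst case over bounded kernels, $R^2\min\{ka^2,a\}/\varepsilon^2$ points are necessary and sufficient, up to logarithmic factors. The Bayes risk does not enter this formula.

With $n$ examples and $\varepsilon$ of order $R/\sqrt n$, it follows that $O(R\sqrt n)$ points suffice for every $k$ when $a$ is of order $\varepsilon$. When $a$ is unrestricted, every algorithm must in the worst case store $\Omega(n)$ examples or bits. Even then, a randomized prediction needs only about $R\sqrt n$ kernel evaluations on average, which is optimal up to one logarithm.

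## 1 Background on Sparse SVMs

A kernel classifier labels a new input $x$ using the values $K(x_i,x)$ at some of the training inputs. The number of such inputs determines its memory and prediction costs. The SVM is often chosen for its sparsity, but noise destroys this property. Under mild conditions, a consistently tuned binary SVM keeps an asymptotic fraction of the sample at least as large as the Bayes risk (Steinwart, 2003).

The problem is sharper with several classes. Liu (2007) showed that three common multicategory hinge losses reduce, under bounded constraints, to one Fisher consistent linear loss. The resulting machine depends on all training points. Liu suggested that a fraction of them could serve equally well, as in the Import Vector Machine of Zhu and Hastie (2005). We determine when this is true.

The closest result is due to Cotter, Shalev-Shwartz, and Srebro (2013). They replace a binary SVM of norm $R$ by a classifier with $O(R^2)$ support vectors, and they show that this size is optimal. Their bound on the error is the hinge risk plus $\varepsilon$. The smallest possible hinge risk is twice the Bayes risk, so this bound does not preserve consistency.

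Other approaches preserve a surrogate risk. For Lipschitz losses, order $1/\varepsilon^2$ random features suffice (Rahimi and Recht, 2008), which gives no saving when $\varepsilon\asymp n^{-1/2}$. Savings are known for least squares (Rudi, Camoriano, and Rosasco, 2015), and for hinge-type losses under eigenvalue decay (Della Vecchia et al., 2024). The lower bounds of Cesa-Bianchi, Mansour, and Shamir (2015) and the sampling bounds of Alishahi et al. (2026) also concern surrogate objectives. A lower bound for a surrogate does not exclude a small classifier with equally good accuracy.

We work with the misclassification rate itself and assume nothing about the spectrum or the noise. Section 2 states the results. Section 3 proves a comparison inequality that is free of $k$, and Section 4 constructs the sparse classifiers. Section 5 proves the lower bounds. Section 6 discusses what remains open.

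## 2 Multicategory SVM with Bounded Constraints

Let $Y\in\{1,\dots,k\}$ with $k\ge2$, and let $P_j(x)=P(Y=j\mid X=x)$. Denote the probability simplex in $\mathbb R^k$ by $\Delta$. A classifier is a $\Delta$-valued function $\pi$, which predicts class $j$ with probability $\pi_j(x)$. Its error is $L(\pi)=1-E\pi_Y(X)$. With $L^*$ denoting the Bayes risk, its excess error is
$$\mathcal E(\pi)=L(\pi)-L^*=E\sum_j\pi_j(X)\big(\max_lP_l(X)-P_j(X)\big).$$

Let $K$ be a kernel with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. For $f\in\mathcal H^k$, put $\|f\|^2=\sum_j\|f_j\|_{\mathcal H}^2$. The Euclidean norm is written $|\cdot|$.

Loss (e) of Liu (2007) is $-f_y$, subject to $\sum_jf_j=0$ and $f_j\ge-1$. After the change of scale $f\mapsto(f+1)/k$, it is equivalent to $1-f_y$ subject to $f\in\Delta$. The best risk of a constrained machine of norm $R$ is therefore
$$L_R=\inf\{L(f):\ \|f\|\le R,\ f(X)\in\Delta\text{ almost surely}\}.$$
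We say that a learning algorithm *meets the target* if its classifier $\hat\pi$ satisfies
$$E\,L(\hat\pi)\le L_R+\varepsilon. \tag{1}$$
The coefficient of $L_R$ is one. Thus (1) gives consistency whenever $\mathcal H$ is rich enough that $L_R\to L^*$.

For $v\in\mathbb R^k$ and $t>0$, let $\Pi_t(v)=([v_j-\tau]_+)_j$, where $\tau$ is chosen so that the coordinates sum to $t$. This is the Euclidean projection onto $t\Delta$. It is 1-Lipschitz, and it is unchanged when a constant is added to all coordinates of $v$. The map $\Pi=\Pi_1$ is also known as sparsemax (Martins and Astudillo, 2016). We write $v(S)=\sum_{j\in S}v_j$.

The following standard fact shows that a dense machine meets the target with $O(R^2/\varepsilon^2)$ examples.

**Lemma 1.** *From $n$ examples one can compute a kernel expansion $\hat f$ with $\|\hat f\|\le R$ and $E\,L(\Pi\hat f)\le L_R+R\sqrt{2/n}$.*

**Proof:** The threshold in $\Pi v$ is $\tau(v)=\max_{S\ne\emptyset}(v(S)-1)/\#S$. Consider $V(v,y)=1+\tau(v)-v_y$, the loss of Fathony et al. (2016) and Duchi, Khosravi, and Ruan (2018). It is convex and $\sqrt2$-Lipschitz. It satisfies $V(v,y)\ge1-(\Pi v)_y$, with equality for $v\in\Delta$.

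For a convex $\rho$-Lipschitz loss on a Hilbert ball of radius $R$, averaged projected stochastic gradient descent has expected excess risk at most $\rho R/\sqrt n$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Applying this to $V$ gives the result. □

We consider three measures of the cost of a classifier.

(a). It has $m$ *import vectors* if it depends on $x$ only through $K(x_i,x)$ for $m$ training inputs $x_i$. The dependence may be arbitrary.

(b). Its number of *kernel evaluations* is the number of values $K(x_i,x)$ that it computes for one prediction. It may choose them adaptively and at random, and it has no other access to $x$.

(c). It is *described by $m$ examples and $b$ bits* if a map fixed in advance reconstructs it from at most $m$ of the training pairs and a string of $b$ bits. It need not be a kernel classifier.

Let $\mathcal P(k,R,a)$ consist of all $k$-class problems, that is, kernels and distributions, with approximation error $L_R-L^*\le a$. All implied constants in the two theorems are absolute.

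**Theorem 1.** *Let $R\ge1$ and $0<\varepsilon\le a\le1$. The target can be met throughout $\mathcal P(k,R,a)$ in each of the following ways:*

*(1). from $O(R^2/\varepsilon^2)$ examples, with $O(R^2a/\varepsilon^2)$ import vectors;*

*(2). from $\mathrm{poly}(k,R,1/\varepsilon)$ examples, with $O\big(kR^2(a/\varepsilon)^2\log^3(2/\varepsilon)\big)$ import vectors;*

*(3). from $O(R^2/\varepsilon^2)$ examples, with $O\big((R^2/\varepsilon)\log(2/\varepsilon)\big)$ kernel evaluations on average.*

**Theorem 2.** *There are constants $c_0,C_0>0$ with the following property. Let $k\ge2$, $R\ge C_0$, $0<a\le1$, and $0<\varepsilon\le c_0a$, and put*
$$D=\frac{R^2}{\varepsilon^2}\min\{ka^2,a\}.$$
*There is a family of problems in $\mathcal P(k,R,a)$, all with the same kernel, such that the following hold for every algorithm using $n$ examples, whenever $1\le m\le n$, $b\ge0$, and $b+m\log(en/m)\le c_0D$.*

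*(1). Suppose that the classifier is of type (b) and meets the target on some member of the family. Then on that member it makes more than $m$ kernel evaluations with probability at least $\frac\varepsilon2\min\{k,1/a\}$. In particular, $m$ import vectors do not suffice.*

*(2). If the classifier is always described by $m$ examples and $b$ bits, then it misses the target on some member of the family.*

Use Theorem 1(2) when $k\le1/a$ and Theorem 1(1) otherwise. Then the two theorems show that, for samples of size polynomial in $R/\varepsilon$, the optimal number of import vectors is $D$ up to logarithmic factors.

One case has no logarithmic gap. Take $a=1$ and $\varepsilon=CR/\sqrt n$, where $C$ is a large fixed constant, $R\ge C_0$, and $n/R^2$ is sufficiently large. Then $D=n/C^2$, so Theorem 2 applies with $m$ and $b$ proportional to $n$. The dense machine of Lemma 1 is therefore optimally sparse up to a constant factor, among all algorithms. In the same case, the optimal average number of kernel evaluations lies between $\Omega(R\sqrt n)$ and $O(R\sqrt n\log n)$.

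## 3 A Comparison Inequality

Replacing a classifier $p$ by an approximation $q$ can change its error by order $E|p(X)-q(X)|$. We show that a slight sharpening of $q$ makes this cost quadratic. The first lemma says that most of the probability mass can be assigned safely from approximate scores.

**Lemma 2.** *Let $0<\beta<\alpha$, and let $w,\hat w\in\mathbb R^k$ with $\sum_j[w_j]_+\le\alpha$. Put $r=\Pi_{\alpha-\beta}(\hat w)$ and $\eta=|w-\hat w|^2/(2\beta)$. Then*
$$\sum_j[w_j-r_j-\eta]_+\le\beta.$$

**Proof:** Write $r_j=[\hat w_j-\tau]_+$ and $\delta=|w-\hat w|$. It suffices to show that $w(S)-r(S)\le\beta+N\eta$ for every set $S$ of size $N\ge1$.

Suppose first that $\tau N\le\beta/2$. Since $r_j\ge\hat w_j-\tau$,
$$w(S)-r(S)\le\delta\sqrt N+\tau N\le\frac\beta2+\frac{N\delta^2}{2\beta}+\frac\beta2=\beta+N\eta.$$

Suppose next that $\tau N>\beta/2$, so that $\tau>0$. We pass to the complement of $S$ and use $[y-\tau]_+\le y^2/(4\tau)$. This gives
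$$w(S)-r(S)\le\beta+\sum_{j\notin S}\big(r_j-[w_j]_+\big)\le\beta+\sum_j[\hat w_j-w_j-\tau]_+\le\beta+\frac{\delta^2}{4\tau}\le\beta+N\eta.\quad□$$

**Lemma 3.** *Let $p$ and $q$ be classifiers and let $0<\beta<1$. For every distribution, the classifier $\pi=\Pi\big(q/(1-\beta)\big)$ satisfies*
$$(1-\beta)\,\mathcal E(\pi)\le\mathcal E(p)+\frac{E|p(X)-q(X)|^2}{2\beta}.$$

**Proof:** Fix $x$ and put $P_{\max}=\max_jP_j$. Apply Lemma 2 with $\alpha=1$, $w=p$, and $\hat w=q$. Then $r=(1-\beta)\pi$, and
$$\sum_jP_j(p_j-r_j)\le\eta+\sum_jP_j[p_j-r_j-\eta]_+\le\eta+\beta P_{\max}.$$
Hence $(1-\beta)\big(P_{\max}-\sum_jP_j\pi_j\big)\le P_{\max}-\sum_jP_jp_j+\eta$. Averaging over $X$ completes the proof. □

The factor $1-\beta$ in Lemma 3 multiplies only the excess error. This is why label noise will not affect the number of import vectors.

## 4 Sparse Classifiers

In this section $f$ is any fitted machine with $\|f\|\le R$, and $p=\Pi f$. We assume $E\,\mathcal E(p)\le a$ and $0<\varepsilon\le a\le1$, where the expectation includes any randomness in $f$. The constructions use only further unlabeled inputs $X_1,X_2,\dots$, independent of $f$.

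Fix a threshold $\delta\ge0$ and start from $g_0=0$. With $e_t=f-g_t$, define
$$g_{t+1}=g_t+I\big(|e_t(X_{t+1})|>\delta\big)\,e_t(X_{t+1})\,K(X_{t+1},\cdot). \tag{2}$$
This is a thresholded Widrow–Hoff rule. Its analysis is classical (Cesa-Bianchi, Long, and Warmuth, 1996), and Cotter et al. (2013) use a related procedure.

**Lemma 4.** *The function $g_t$ has at most $\min\{t,\|f\|^2/\delta^2\}$ terms. Given $f$,*
$$\sum_{t\ge0}E\big[|e_t(X)|^2I(|e_t(X)|>\delta)\big]\le\|f\|^2.$$

**Proof:** At an update with $v=e_t(X_{t+1})$, the reproducing property gives
$$\|e_{t+1}\|^2=\|e_t\|^2-2|v|^2+K(X_{t+1},X_{t+1})|v|^2\le\|e_t\|^2-|v|^2.$$
Sum over $t$, and note that $X_{t+1}$ is independent of $e_t$. □

**A bound free of $k$:**

**Lemma 5.** *From $m=\lceil4R^2a/\varepsilon^2\rceil$ inputs one can construct $\pi$, with at most $m$ import vectors, such that $E\,L(\pi)\le E\,L(p)+\varepsilon$.*

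**Proof:** Run (2) with $\delta=0$. Choose $t$ uniformly from $\{0,\dots,m-1\}$ and put $q=\Pi g_t$. By Lemma 4, $E|p(X)-q(X)|^2\le R^2/m\le\varepsilon^2/(4a)$. Lemma 3 with $\beta=\varepsilon/(4a)\le1/4$ gives
$$E\,\mathcal E(\pi)-E\,\mathcal E(p)\le\frac{\beta a+\varepsilon/2}{1-\beta}\le\varepsilon.\quad□$$

**A better bound for few classes:**

If $\omega_1,\dots,\omega_k$ are independent standard exponential variables, then $\mathrm{argmax}_j\,p_j/\omega_j$ has distribution $p$. This rounding is familiar from partitioning problems (Buchbinder, Naor, and Schwartz, 2013). We draw the $\omega_j$ before selecting the import vectors. Then only the few classes with small $\omega_j$ need accurate approximations.

**Lemma 6.** *Let $T=2\log(6/\varepsilon)$ and $\theta=\varepsilon/(16aT)$. From $N=\lceil30k^2R^2/(\theta^2\varepsilon)\rceil$ inputs one can construct $\pi$, with at most $(4T+9)kR^2/\theta^2$ import vectors, such that $E\,L(\pi)\le E\,L(p)+\varepsilon$.*

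**Proof:** Put
$$\rho_j=\frac12\Big(\frac{\|f_j\|}{R\sqrt k}+\frac1k\Big),\qquad\delta_j=\theta(\omega_j+\rho_j).$$
Then $\sum_j\rho_j\le1$ and $\delta_j\ge\theta/(2k)$.

We run (2) $k+1$ times on the same inputs, and stop all runs at one uniformly chosen time in $\{0,\dots,N-1\}$. The first run approximates $f$ with threshold $\theta/\sqrt k$ and returns $g$. For each $j$, a scalar run approximates $f_j$ with threshold $\delta_j$ and returns $g^{(j)}$.

Define $\bar\tau(x)$ by $\sum_j[g_j(x)-\bar\tau(x)]_+=1-\theta$, where $g_j$ now denotes a coordinate of $g$. The classifier predicts the label $\hat y$ with the largest score
$$s_j(x)=\frac{g^{(j)}(x)-\delta_j-\bar\tau(x)}{\omega_j}.$$

We first bound its size. Let $W_j=\rho_j^2/(\omega_j+\rho_j)^2\in[0,1]$. Since $\|f_j\|^2\le4kR^2\rho_j^2$, Lemma 4 bounds the number of import vectors by $(kR^2/\theta^2)(1+4\sum_jW_j)$. Moreover,
$$EW_j\le\int_0^\infty\frac{\rho_j^2}{(\omega+\rho_j)^2}\,d\omega=\rho_j.$$
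Thus $E\exp(\sum_jW_j)\le e^{e-1}$, and $P(\sum_jW_j>T+2)\le e^{-T}\le\varepsilon/6$. On this event we return a constant classifier instead. This enforces the size bound and adds at most $\varepsilon/6$ to the expected error.

We next bound the error. Call $x$ good if all $k+1$ approximations are within their thresholds at $x$. By Lemma 4 and Markov's inequality, $X$ fails to be good with probability at most $5k^2R^2/(\theta^2N)\le\varepsilon/6$.

Condition on everything except $\omega$, and suppose that $|g(x)-f(x)|\le\theta/\sqrt k$. This condition does not involve $\omega$. It implies that $\sum_j[f_j-\bar\tau]_+\in[1-2\theta,1]$. Hence $\bar\tau\ge\tau(f(x))$, and so $f_j-\bar\tau\le p_j$. Put
$$p'_j=[f_j-\bar\tau-2\theta\rho_j]_+,\qquad M=\max_jp'_j/\omega_j.$$
Then $p'_j\le p_j$ and $\sum_jp'_j\ge1-4\theta\ge1/2$. Consequently $P(M<1/T)\le e^{-T/2}=\varepsilon/6$.

If $x$ is good and $M\ge1/T$, then
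$$s_j\le p_j/\omega_j\ \text{ for all }j,\qquad\max_js_j\ge M-2\theta\ge(1-2\theta T)M>0.$$
In this case $\hat y=j$ requires $p_j>0$ and $p_j/\omega_j\ge(1-2\theta T)p'_i/\omega_i$ for all $i\ne j$. The probability of this requirement is
$$\frac{p_j}{p_j+(1-2\theta T)\sum_{i\ne j}p'_i}\le\frac{p_j}{(1-2\theta T)(1-4\theta)}\le\frac{p_j}{1-4\theta T}\le\Big(1+\frac{\varepsilon}{3a}\Big)p_j,$$
where we used $T\ge2$. Multiply by $P_{\max}-P_j$, sum over $j$, and average. Adding the three exceptional events gives $E\,\mathcal E(\pi)\le E\,\mathcal E(p)+\varepsilon/3+\varepsilon/2$. □

**Remark:** If a factor of two in the excess error is acceptable, the size need not depend on $\varepsilon$. Run (2) with $\delta=1/(2k)$, and stop at a uniform time in $\{0,\dots,N-1\}$ with output $g$. Let $\pi_j$ be proportional to $[(\Pi g)_j-\delta]_+$. Wherever $|g-f|\le\delta$, we have $\pi_j\le2p_j$. Thus at most $4k^2R^2$ import vectors give
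$$E\,\mathcal E(\pi)\le2E\,\mathcal E(p)+4k^2R^2/N.$$
For an ordinary binary SVM $F$, take $f=(F/2,-F/2)$. Then $2\mathcal E(p)$ is at most the excess hinge risk of $F$. Hence the excess risk inequality of Zhang (2004) holds, up to $8\|F\|^2/N$, for a classifier with at most $8\|F\|^2$ import vectors.

**Fast prediction:**

The next classifier assigns half of its probability mass using a crude approximation, a quarter using a finer one, and so on. Choosing the level of accuracy at random is an idea from simulation (Rhee and Glynn, 2015). Here Lemma 2 allows each level to correct the earlier ones by adding only nonnegative mass.

**Lemma 7.** *Let $m=\lceil2R^2/\varepsilon\rceil$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. From $m2^J$ inputs one can construct $\pi$ with $E\,L(\pi)\le E\,L(p)+\varepsilon$. At every $x$, it makes at most $mJ$ kernel evaluations on average.*

**Proof:** Run (2) with $\delta=0$. For $l=1,\dots,J$, choose $t_l$ uniformly from $\{m2^{l-1},\dots,m2^l-1\}$ and put $q^l=\Pi g_{t_l}$. At each $x$, define $\pi^0=0$, $\eta_0=0$, and
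$$r^l=\Pi_{2^{-l}}(q^l-\pi^{l-1}),\qquad\pi^l=\pi^{l-1}+r^l,\qquad\eta_l=\eta_{l-1}+2^{l-1}|q^l-p|^2.$$
We claim that
$$\sum_j[p_j-\pi^l_j-\eta_l]_+\le2^{-l}. \tag{3}$$
This holds for $l=0$. For the inductive step, apply Lemma 2 with $\alpha=2^{1-l}$, $\beta=2^{-l}$, and
$$w=p-\pi^{l-1}-\eta_{l-1}\mathbf 1,\qquad\hat w=q^l-\pi^{l-1}-\eta_{l-1}\mathbf 1.$$
The projection ignores the constant shift, so $\Pi_{2^{-l}}(\hat w)=r^l$. This proves (3).

To predict, choose level $l$ with probability $2^{-l}$ and draw a label from $2^lr^l(x)\in\Delta$. With the remaining probability $2^{-J}$, predict label 1. Level $l$ needs only $q^1(x),\dots,q^l(x)$, and so it takes at most $m2^l$ kernel evaluations. The average is at most $mJ$.

By (3), the resulting classifier satisfies $\pi_j\ge\pi^J_j\ge p_j-\eta_J-2^{-J}$ for every $j$. The ranges of the $t_l$ are disjoint, so Lemma 4 gives $E\eta_J(X)\le R^2/m\le\varepsilon/2$. Since $2^{-J}\le\varepsilon/2$, the error bound follows. □

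**Proof of Theorem 1:** Apply Lemma 1 to $\lceil8R^2/\varepsilon^2\rceil$ examples. Then $E\,L(\Pi\hat f)\le L_R+\varepsilon/2$ and $E\,\mathcal E(\Pi\hat f)\le\min\{1,2a\}$. Apply Lemma 5, 6, or 7 to $\hat f$ and further training inputs, with $(a,\varepsilon)$ replaced by $(\min\{1,2a\},\varepsilon/2)$. □

## 5 Lower Bounds for All Algorithms

We construct problems in which a constrained machine beats a constant classifier by a small amount. The gain comes from one hidden direction in a Gaussian background, a device also used by Diakonikolas, Kane, and Stewart (2017). We arrange the labels so that a noisy view of this direction gives no gain at all.

Let $Z$ be standard normal, and define
$$h(z)=\kappa\big\{2I(0\le z\le0.1)-9I(-1\le z\le-0.9)-I(1\le z\le1.1)\big\},$$
where $\kappa>0$ is chosen so that $E|h(Z)|=1$. Put $B=\sup|h|$ and $\mu=E[(1+Z)h(Z)]$. Both are absolute constants.

**Lemma 8.** *We have $\mu>0$. Moreover, $E\,h(t+\sqrt vZ)\le0$ for all $t\in\mathbb R$ and all $v\ge1/2$.*

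**Proof:** Let $\phi_v$ be the $N(0,v)$ density. Bounding the three integrals separately gives
$$\mu\ge0.1\,\kappa\,\phi_1(0)\big(2e^{-0.005}-0.45-2.1e^{-1/2}\big)>0.$$
For $v\ge1/2$, the inequality of arithmetic and geometric means gives
$$9\phi_v(y-1)+\phi_v(y+1)\ge6e^{-1/(2v)}\phi_v(y)\ge2\phi_v(y).$$
Set $y=z-t$ and integrate over $z\in[0,0.1]$. □

**The family of problems:**

Put
$$s=\min\{\lfloor k/2\rfloor,\lfloor1/a\rfloor\},\qquad\sigma=\frac{4\varepsilon}{\mu a},\qquad d=\Big\lfloor\frac{R^2s}{32\sigma^2}\Big\rfloor.$$
Note that $s\ge\min\{k,1/a\}/3$. For small $c_0$ and large $C_0$, we have $\sigma\le1/3$, $d\ge100$, and $d\ge R^2s/(64\sigma^2)$. Therefore
$$d\ge\frac{\mu^2D}{3072},\qquad\frac a{\sqrt d}\le\frac{32\,\varepsilon}{\mu R}. \tag{4}$$

The input space is $\mathbb R^d$ together with one extra point $*$. Let $\bar x=x\,I(|x|\le2\sqrt d)$, and define
$$K(x,x')=\frac12\Big(1+\frac{\langle\bar x,\bar x'\rangle}{4d}\Big),\qquad K(*,x)=0,\qquad K(*,*)=1.$$

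Fix two disjoint groups of $s$ labels, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Each unit vector $u$ defines a distribution as follows.

- With probability $1-sa$, we have $(X,Y)=(*,1)$.
- Otherwise, $X$ has density $|h(\langle u,x\rangle)|$ with respect to $\gamma$. The label is uniform on the second group if $h(\langle u,X\rangle)>0$, and uniform on the first group otherwise.

For $\psi:\mathbb R^d\to[0,1]$, define its gain by $G_u(\psi)=\int\psi(x)h(\langle u,x\rangle)\,d\gamma(x)$. Note that $G_u(\psi)\le1$.

**Lemma 9.** *Each of these problems belongs to $\mathcal P(k,R,a)$. If a classifier $\pi$ predicts a label of the second group with probability $\psi(x)$, then*
$$L(\pi)-L_R\ge3\varepsilon-a\,G_u(\psi).$$

**Proof:** Let $h_-=[-h]_+$. The accuracy of $\pi$ is at most
$$1-sa+a\big\{Eh_-(Z)+G_u(\psi)\big\}. \tag{5}$$
Equality holds if $\pi$ is correct at $*$ and uses only the two groups elsewhere.

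Let $\psi^*(x)=\sigma(1+\langle u,\bar x\rangle)$, which lies in $[0,1]$ almost surely. On $\mathbb R^d$, put $f_j=(1-\psi^*)/s$ for the first group, $f_j=\psi^*/s$ for the second, and $f_j=0$ for other labels. Let $f(*)$ put mass one on label 1.

The function $b_0+b_1\langle u,\bar x\rangle$ has squared norm at most $2b_0^2+8db_1^2$. Hence $\|f\|^2\le3+16d\sigma^2/s\le R^2$, and $f$ is feasible. Its accuracy is at least $1-sa$, while the Bayes accuracy is $1-sa+a$. Thus $L_R-L^*\le a$.

Since $\gamma(|x|>2\sqrt d)\le e^{-d/2}$, we have $G_u(\psi^*)\ge\sigma\mu-Be^{-d/2}$. By (4), $aBe^{-d/2}\le\varepsilon$ for large $C_0$. So $aG_u(\psi^*)\ge3\varepsilon$. Comparing (5) for $\pi$ and for $f$ gives the inequality. □

By (4) and the assumption of Theorem 2, we may take $c_0$ so small that
$$m\le d/100,\qquad2^b(2B)^m(en/m)^m\le e^{d/16}. \tag{6}$$

**Kernel evaluations:**

Write $u_V$ for the projection of $u$ onto a subspace $V$.

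**Lemma 10.** *With probability at least $1-e^{-d/16}$, every subspace $V$ spanned by at most $m$ training inputs in $\mathbb R^d$ satisfies $|u_V|^2\le1/2$.*

**Proof:** These inputs have the form $x_i=z_iu+\xi_i$, where $|z_i|\le1.1$ and the $\xi_i$ are independent standard Gaussian vectors in $u^\perp$.

The least singular value of an $N\times m$ standard Gaussian matrix is below $\sqrt N-\sqrt m-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $N=d-1$ and $t=\sqrt d/2$. For a fixed set of at most $m$ indices, with probability at least $1-e^{-d/8}$, every coefficient vector $\lambda$ satisfies
$$\Big|\sum_i\lambda_i\xi_i\Big|\ge0.39\sqrt d\,|\lambda|\ge1.1\sqrt m\,|\lambda|\ge\Big|\sum_i\lambda_iz_i\Big|.$$
Thus every $w$ in the span has $\langle u,w\rangle^2\le|w|^2/2$. There are at most $(en/m)^m$ index sets, so (6) completes the proof. □

**Proof of Theorem 2(1):** Fix a sample with the property in Lemma 10, and fix the classifier built from it. Let $\psi_0(x)$ be the probability that it stops within $m$ evaluations and predicts a label of the second group. Define $\tilde\psi_0$ in the same way, but compute the kernel values from $x$ in place of $\bar x$. Then $G_u(\psi_0)\le G_u(\tilde\psi_0)+Be^{-d/2}$.

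In the modified procedure, each evaluation reveals either a constant or one inner product $\langle x_i,x\rangle$. Let $x\sim\gamma$, and let $V$ be the span of the vectors $x_i$ whose inner products have been revealed. By induction on the evaluations, the answers and the classifier's random choices determine $x_V$, and given them $x-x_V$ is standard Gaussian on $V^\perp$.

If the procedure stops within $m$ evaluations, then $\langle u,x\rangle$ is conditionally normal with variance $1-|u_V|^2\ge1/2$. By Lemma 8, the conditional mean of $h(\langle u,x\rangle)$ is at most zero. Hence $G_u(\tilde\psi_0)\le0$.

The remaining gain $G_u(\psi-\psi_0)$ is at most the probability of more than $m$ evaluations, given $X\ne*$. Let $\zeta$ be the unconditional probability of more than $m$ evaluations. Averaging over the sample, we obtain
$$a\,EG_u(\psi)\le\zeta/s+a\big(Be^{-d/2}+e^{-d/16}\big)\le\zeta/s+\varepsilon.$$
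The last step uses (4) and a large $C_0$. Lemma 9 now gives $E\,L(\hat\pi)-L_R\ge2\varepsilon-\zeta/s$.

If $C_0$ is large enough, the two error terms bounded by $\varepsilon$, here and in Lemma 9, are each at most $\varepsilon/2$. The same computation then gives $E\,L(\hat\pi)-L_R\ge3\varepsilon-\zeta/s$. Meeting the target therefore requires $\zeta\ge2s\varepsilon\ge\frac\varepsilon2\min\{k,1/a\}$. □

**Arbitrary descriptions:**

The next lemma shows that a fixed classifier, of any form, has a useful gain for only an exponentially small set of directions. Its entropy argument is adapted from the Gap-Hamming lower bound of Chakrabarti and Regev (2012).

**Lemma 11.** *Let $\psi:\mathbb R^d\to[0,1]$ be measurable, and let $u$ be uniform on the unit sphere. Then $P\big(G_u(\psi)>B\sqrt{10/d}\big)\le e^{-d/8}$.*

**Proof:** We may assume that $\varrho=\int\psi\,d\gamma>0$. Let $U$ be the set of directions in question, and put $N=\lceil d/10\rceil$. Choose $u_1,u_2,\dots\in U$ greedily, so that the projection of each onto the span of its predecessors has squared length at most $1/2$.

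Suppose that $N$ vectors can be chosen. Let $y_1,\dots,y_N$ be the coordinates of $x$ in their Gram–Schmidt basis. The probability measure $d\nu=\psi\,d\gamma/\varrho$ has relative entropy at most $\log(1/\varrho)$ with respect to $\gamma$.

Let $\nu_i$ be the law of $(y_1,\dots,y_i)$ under $\nu$. By the chain rule, some $i\le N$ satisfies
$$\mathrm{KL}\big(\nu_i\,\|\,\nu_{i-1}\otimes N(0,1)\big)\le\log(1/\varrho)/N.$$
Now $\langle u_i,x\rangle$ equals a function of $y_1,\dots,y_{i-1}$ plus $\sqrt v\,y_i$, with $v\ge1/2$. By Lemma 8, $h(\langle u_i,x\rangle)$ has nonpositive mean under the product law. Pinsker's inequality then gives
$$G_{u_i}(\psi)=\varrho\,E_\nu h(\langle u_i,x\rangle)\le\varrho B\sqrt{2\log(1/\varrho)/N}\le B/\sqrt N.$$
This contradicts $u_i\in U$.

The greedy choice therefore stops at a subspace $V$ of dimension $j<d/10$, and every $u\in U$ has $|u_V|^2>1/2$. For uniform $u$, this event has the same probability as $\chi_j^2>\chi^2_{d-j}$, where the two variables are independent. That probability is at most
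$$E\exp\{(\chi_j^2-\chi^2_{d-j})/4\}=2^{j/2}(3/2)^{-(d-j)/2}\le e^{-d/8}.\quad□$$

**Proof of Theorem 2(2):** Draw $u$ uniformly. Let $Q$ be the distribution that gives $(*,1)$ with probability $1-sa$, and otherwise draws $X\sim\gamma$ and an independent uniform label from the two groups. It does not depend on $u$. Every member of the family has density at most $2B$ with respect to $Q$.

Fix a set of at most $m$ sample positions and a string of $b$ bits, and let $\psi$ correspond to the reconstructed classifier. If those examples were drawn from $Q$, then $\psi$ would be independent of $u$, and Lemma 11 would apply. Under their actual distribution, it follows that
$$P\big(G_u(\psi)>B\sqrt{10/d}\big)\le(2B)^me^{-d/8}.$$
Take a union bound over the positions and the strings, and use (6). The algorithm's output satisfies
$$a\,EG_u(\psi)\le a\big(B\sqrt{10/d}+e^{-d/16}\big)\le\varepsilon,$$
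again by (4) and a large $C_0$. By Lemma 9, the average of $E\,L(\hat\pi)-L_R$ over $u$ is at least $2\varepsilon$. Hence the target is missed for some $u$. □

## 6 Discussion

Whether a Fisher consistent machine can be made sparse depends on its approximation error. If this error is comparable to the estimation error $R/\sqrt n$, the suggestion of Liu (2007) is correct. In that case $O(R\sqrt n)$ randomly chosen inputs preserve the risk bound, for any number of classes and any level of noise. If the approximation error is of constant order, the suggestion can fail for every algorithm that keeps a vanishing fraction of the sample. For $a=1$ our hard problems have zero Bayes risk, so this failure is not caused by noisy labels.

The results have several limits. The lower bounds are worst-case statements, and they use an essentially linear kernel in dimension of order $D$. Particular kernels may allow much smaller classifiers. Centers that are not training inputs are covered only through the bound on bits. The classifiers in Lemmas 5 and 7 make randomized predictions, and Lemma 6 uses more unlabeled inputs than the dense machine uses examples.

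Two questions remain open. The first is whether the logarithmic gaps can be closed. The second concerns training: our constructions begin by fitting a dense machine, and we do not know whether the target (1) can be met at $\varepsilon\asymp R/\sqrt n$ with $o(n^2)$ kernel evaluations during training.
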